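# On Derandomizing the SBL Algorithm: Deterministic Rules That Control the FDR under Arbitrary Dependence Also Control the FDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic betting-like (SBL) algorithm for anomaly detection controls the false discovery rate (FDR) under arbitrary dependence, and it uses a random seed to miss fewer anomalies. We ask whether a deterministic rule, perhaps one that computes the seed from the data, could do the same. A general inequality shows that it cannot. Let a deterministic rule of any form control the FDR at level $\alpha$ under arbitrary dependence, and let it make $R$ rejections, of which $V$ are false. If the null p-values are independent, then $\mathbb E[V(V-1)\cdots(V-m+1)/(R\vee1)^m]\le\alpha^m$ for every $m$. The false discovery proportion (FDP) therefore has a Poisson tail, and the exponent is sharp. We also prove sharp versions for locally dependent and conformal p-values. We then find the smallest asymptotic fraction of missed anomalies in the two-group model, over all rules that are valid under arbitrary dependence and use a given number of random bits. In one example, deterministic rules miss 100% of the anomalies, one bit lowers this to 50%, and a uniform seed lowers it to 5%.

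## 1 Introduction

An anomaly detector needs a score and a rule that turns scores into decisions. Ma et al. (2025b) treat the second task as multiple testing and propose the betting-like (BL) algorithm. Ma et al. (2025a) divide its critical values by a uniform variable $\Lambda$. The resulting SBL algorithm keeps the FDR guarantee and lowers the false positive rate (FPR), which in their convention is the fraction of anomalies that are missed.

BL and SBL are instances of e-BH (Wang, Ramdas, 2022) and U-eBH (Xu, Ramdas, 2023), so both are valid under arbitrary dependence. Rules with this property have since been improved in two directions. On the deterministic side, Xu et al. (2025) introduce closed procedures, and Sun, Wang (2026) find a complete class for e-values. On the randomized side, Bose, Bartroff (2026) and Bai, Ramdas (2026) find the best rules among those certified by given e-values. These results do not measure the gap between the best randomized rule and the best deterministic one. Xu, Ramdas (2023) point out that it is unclear when such a gap exists. If validity is required only in one known two-group model, there is no asymptotic gap, because one observation can serve as the seed (Nie, Wu, 2023).

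One feature of SBL suggests a way to separate the two classes. Whenever $\Lambda$ falls below a fixed constant, SBL declares every example anomalous, however large the testing set is. This leads to our question:

> *Can a deterministic rule that is valid under arbitrary dependence imitate the seed of SBL? If it cannot, how much FPR does a seed save?*

Our contributions are the following.

1. We prove a product inequality for every rule that controls the FDR under arbitrary dependence. For deterministic rules, it gives sharp moment and exponential tail bounds on the FDP under independent, locally dependent and conformal null p-values.
2. We show that every way of computing a uniform seed for SBL from the $n$ p-values has worst-case FDR $1-O(n^{-1/2})$.
3. We determine the optimal asymptotic FPR in the two-group model for each seed size. The gap between deterministic and randomized rules can be arbitrarily close to one.

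The earlier FDP bounds that we know concern rules of a specified form. Moments are known for step-up rules (Ferreira, Zwinderman, 2006; Roquain, Villers, 2011). Tail bounds are known for self-consistent rules (Su, 2018) and along nested paths of rejection sets (Katsevich, Ramdas, 2020; Song et al., 2026). Our bounds use only the FDR guarantee. The rule need not be monotone, symmetric or self-consistent.

## 2 Background

The $n$ testing examples have p-values $p=(p_1,\dots,p_n)\in[0,1]^n$. Let $\mathcal H_0$ index the normal examples, or nulls, and let $\mathcal H_1$ index the anomalies. A *rule* is a measurable map $\mathcal R(p,\Lambda)\subseteq[n]$, where the seed $\Lambda$ is independent of the data. The rule has *seed size* $L<\infty$ if $\Lambda$ is uniform on $L$ points, and seed size $\infty$ if $\Lambda$ is uniform on $(0,1)$. It is *deterministic* if $L=1$. We write

$$R=|\mathcal R|,\qquad V=|\mathcal R\cap\mathcal H_0|,\qquad \mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FPR}=\frac{|\mathcal H_1\setminus\mathcal R|}{|\mathcal H_1|\vee1}.$$

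A variable $p_i$ is *superuniform* if $\mathbb P(p_i\le t)\le t$ for all $t\in[0,1]$. Throughout, $\alpha\in(0,1)$.

**Definition 2.1 (Robust rule).** A rule is *$\alpha$-robust* if $\mathbb E[|\mathcal R\cap S|/(R\vee1)]\le\alpha$ for every $S\subseteq[n]$ and every law of $p$ under which the $p_i$, $i\in S$, are superuniform.

This is FDR control under arbitrary dependence. The rule of Benjamini, Yekutieli (2001) and its closure (Xu et al., 2025) are examples.

**Definition 2.2 (SBL algorithm (Ma et al., 2025a)).** Fix $\gamma,\delta>0$ with $\gamma+\delta\le1$. SBL rejects the $i^*$ smallest p-values, where

$$i^*=\max\{i:\Lambda p_{(i)}^\gamma\le\delta\alpha i/n\},\qquad \max\emptyset=0,$$

and $\Lambda$ is uniform on $(0,1)$. Setting $\Lambda=1$ gives BL.

SBL is U-eBH applied to the e-values $\delta p_i^{-\gamma}$, so it is $\alpha$-robust (Xu, Ramdas, 2023, Theorem 4). Taking $i=n$ shows that

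$$\Lambda\le\delta\alpha\quad\Longrightarrow\quad\mathcal R_{SBL}=[n].\tag{1}$$

In applications, the p-values come from a score $s$ and $k$ normal calibration examples:

$$p_i=\frac{1+\sum_{j=1}^k\mathbf 1\{s(X_j^{cal})\ge s(X_i^{test})\}}{k+1}.\tag{2}$$

These *conformal* p-values are dependent because they share the calibration set.

## 3 The FDP of Robust Rules

For $S\subseteq[n]$ and $u\ge0$, define

$$\phi_{S,u}(p)=\mathbb E_\Lambda\left[\frac{(|\mathcal R\cap S|-u)_+}{R\vee1}\right].$$

This is the FDP for the null set $S$, averaged over the seed, after $u$ false discoveries are forgiven.

**Definition 3.1.** Let $m,b\ge1$ be integers and let $C\ge0$. A finite measure $\mu$ on $[0,1]^n$ satisfies *condition $(m,b,C)$ on $S$* if there is a graph on $S$, with all degrees at most $b-1$, such that

$$\mu(p_i\le t_i\text{ for all }i\in I)\le C\prod_{i\in I}t_i$$

for every set $I\subseteq S$ of $m$ pairwise non-adjacent vertices and all $t_i\in[0,1]$.

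Independent superuniform p-values satisfy condition $(m,1,1)$ for every $m$. The coordinates outside $S$ are unrestricted and may depend on those in $S$.

**Theorem 3.2 (Product inequality).** *If $\mathcal R$ is $\alpha$-robust and $\mu$ satisfies condition $(m,b,C)$ on $S$, then*

$$\int\prod_{j=0}^{m-1}\phi_{S,jb}\,d\mu\le C\alpha^m.$$

Appendix A.1 gives the proof. We tilt the data law by all factors but the first, check by induction that the tilted marginals are still small, and apply the FDR guarantee to the tilted law.

The argument has two relatives. Conditioning on a few coordinates to control the other marginals recalls the wringing technique of information theory (Ahlswede, 1982). For deterministic e-value rules with independent nulls, the inequality can also be derived by iterating the weighted-mean majorants of Sun, Wang (2026).

We call the null p-values *$b$-dependent* if some graph on $\mathcal H_0$ with degrees at most $b-1$ makes every pairwise non-adjacent family mutually independent. Independence is the case $b=1$. Independent images, each with at most $b$ arbitrarily dependent p-values, are another case. Let

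$$h_\alpha(x)=x\log(x/\alpha)-x+\alpha.$$

**Theorem 3.3.** *Let $\mathcal R$ be deterministic and $\alpha$-robust, and let the null p-values be superuniform and $b$-dependent. For all integers $m,r\ge1$ and all $x\in(\alpha,1]$,*

$$\mathbb E\prod_{j=0}^{m-1}\frac{(V-jb)_+}{R\vee1}\le\alpha^m,\tag{3}$$

$$\mathbb P(\mathrm{FDP}\ge x,\ R\ge r)\le\exp\{-r\,h_\alpha(x)/b\}.\tag{4}$$

The proof is in Appendix A.2. For example, take $\alpha=0.05$ and independent nulls. The probability of making at least 500 discoveries with $\mathrm{FDP}\ge0.1$ is below $7\times10^{-5}$. Markov's inequality gives only $1/2$.

Theorem 3.3 also holds for rules that control the FDR for arbitrary e-values. Write each null e-value as a nonincreasing function of a uniform variable $p_i$, breaking ties independently, and write each other e-value as $1/p_i-1$. The composed rule satisfies Definition 2.1 for all $S\subseteq\mathcal H_0$, and the proof uses no other sets.

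Conformal p-values have no sparse dependency graph, but Theorem 3.2 still applies to them.

**Theorem 3.4.** *Let $\mathcal R$ be deterministic and $\alpha$-robust. Use the p-values (2), and suppose that the calibration scores and the normal testing scores are i.i.d. Let $m,d\ge1$ be integers.*

1. *We have $\mathbb E[V(V-1)\cdots(V-m+1)/(R\vee1)^m]\le m!\,\alpha^m$. For every $y\ge1$,*
$$\mathbb P\big(V\ge y(\alpha R+1)\big)\le4\sqrt y\,e^{-y}.$$
2. *For every $\kappa>1$,*
$$\mathbb P\big(V\ge\kappa^2\alpha R+m+d\big)\le\kappa^{-m}+\left(1+\frac{(1-1/\kappa)^2k}{2(n+1)}\right)^{-d}.$$

The proof is in Appendix A.3. Part 1 is uniform in the calibration size. Part 2 gives $\mathrm{FDP}\le\alpha+o_P(1)$ whenever $R/(1+n/k)\to\infty$ in probability.

One family of rules shows that these bounds are sharp. If at least $r$ p-values are at most $\alpha r/n$, let $\mathcal R^{(r)}$ reject the first $r$ of them in index order. Otherwise let it reject nothing. This is a variant of the point-mass rule of Blanchard, Roquain (2008).

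**Proposition 3.5 (Sharpness).** *The rule $\mathcal R^{(r)}$ is $\alpha$-robust.*

1. *There are $b$-dependent models in which $R=r$ and $V\Rightarrow r\wedge bY$ as $n\to\infty$, where $Y$ is Poisson with mean $\alpha r/b$. Hence the constant in (3) and the exponent in (4) are optimal.*
2. *There are conformal models in which $R=r=\lceil n/(\alpha(k+1))\rceil$ and $\mathrm{FDP}\Rightarrow1\wedge\alpha Z$ as $n\to\infty$ and then $k\to\infty$, where $Z$ is standard exponential. Hence, among bounds valid for all $\alpha$, the constant $m!$, the rate $e^{-y}$ and the scale $n/k$ in Theorem 3.4 are optimal.*

The proof is in Appendix A.4.

We now return to SBL. If all examples are normal, (1) gives $\mathrm{FDP}=1$ and $R=n$ with probability at least $\delta\alpha$. For a deterministic robust rule and independent p-values, (4) makes this event exponentially unlikely.

**Corollary 3.6.** *Let $u:[0,1]^n\to[0,1]$ be measurable, and suppose that $u(p)$ is uniform when the $p_i$ are i.i.d. uniform. Then SBL with $\Lambda=u(p)$ has worst-case FDR at least*

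$$1-\sqrt{\frac{2\log(1/(\delta\alpha))}{n}}.$$

The proof is in Appendix A.2. For $\alpha=0.05$, $\delta=1/2$ and the 167 images of the class "Pill" discussed by Ma et al. (2025a), the bound exceeds $0.78$. Taking the seed from the order of the data, as mentioned by Xu, Ramdas (2023), relies on exchangeability. The corollary shows that some such assumption is necessary.

## 4 The Optimal FPR for a Given Seed Size

We measure the value of a seed in the two-group model. The examples are independent, and each is anomalous with probability $\epsilon\in(0,1)$. Null p-values are uniform. Anomalous p-values have distribution function $F$ with a nonincreasing density $f$. The mixture has distribution function $G(t)=(1-\epsilon)t+\epsilon F(t)$ and density $g$.

Let $\mathrm{FPR}^*_{n,L}(\alpha)$ be the infimum of $\mathbb E[\mathrm{FPR}]$ in this model over all $\alpha$-robust rules of seed size $L$. A rule may be tuned to the model, but it must control the FDR under every law.

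For $\lambda>0$ and $t\in(0,1]$, define

$$A_\lambda(t)=\int_0^t\min\{g(s),\lambda\}\,ds,\qquad Q_\lambda(t)=\frac{A_\lambda(1)}{\lambda}\cdot\frac{A_\lambda(t)}{G(t)},\qquad Q_\lambda(0)=0.$$

To interpret $Q_\lambda$, suppose that an adversary declares the part $g\wedge\lambda$ of the mixture to be normal. The adversary shows a typical sample with probability $A_\lambda(1)/\lambda$ and shows $(1,\dots,1)$ otherwise. The nulls are then superuniform, and thresholding the typical sample at $t$ incurs FDR about $Q_\lambda(t)$.

Let $\mathcal M_\infty$ be the set of probability measures on $[0,1]$. For finite $L$, let $\mathcal M_L$ consist of the averages of $L$ point masses, not necessarily distinct. Put

$$\Pi_L(\alpha)=\sup\left\{\int F\,d\nu:\ \nu\in\mathcal M_L,\ \int Q_\lambda\,d\nu\le\alpha\text{ for all }\lambda>0\right\}.\tag{5}$$

**Theorem 4.1.** *For every $L\in\{1,2,\dots,\infty\}$,*

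$$1-\Pi_L(\alpha)\le\liminf_{n\to\infty}\mathrm{FPR}^*_{n,L}(\alpha)\le\limsup_{n\to\infty}\mathrm{FPR}^*_{n,L}(\alpha)\le1-\Pi_L(\alpha-).$$

*In particular, $\mathrm{FPR}^*_{n,L}(\alpha)\to1-\Pi_L(\alpha)$ for all but countably many $\alpha$. If $L=\infty$, this holds for every $\alpha$.*

Appendix A.5 derives the lower bound from Theorem 3.2. Appendix A.6 proves the upper bound with the following rule.

> **Algorithm 1: Checked thresholding**
>
> **Input:** p-values with empirical distribution function $\hat G$, the model $G$, and $\nu\in\mathcal M_L$.
>
> 1. Use the seed to draw $T\sim\nu$.
> 2. If $T=0$ or $\sup_t|\hat G(t)-G(t)|>n^{-1/3}$, reject nothing.
> 3. Otherwise reject $\{i:p_i\le T\}$.

For deterministic rules, (5) becomes

$$\Pi_1(\alpha)=\sup\{F(t):Q(t)\le\alpha\},\qquad Q=\sup_\lambda Q_\lambda.$$

The choice $\lambda=1-\epsilon$, together with the bounds $A_\lambda(1)\le1$ and $A_\lambda(t)\le\lambda t$, gives

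$$\frac{(1-\epsilon)t}{G(t)}\le Q(t)\le\frac{t}{G(t)}\qquad(t>0).$$

The right side determines the limiting threshold of the Benjamini–Hochberg rule, and the left side determines that of its oracle version (Genovese, Wasserman, 2002). So the best deterministic robust threshold lies between these two.

## 5 Examples

We solve (5) for $f=1-\rho+(\rho/t_0)\mathbf 1_{[0,t_0]}$. The density $g$ equals a constant $\bar g$ on $[0,t_0]$ and a smaller constant $\underline g$ afterwards.

Fix $t>0$. The map $\lambda\mapsto Q_\lambda(t)$ increases on $(0,\underline g]$ and decreases on $[\bar g,\infty)$. In between, it has the form $c_1\lambda+c_2+c_3/\lambda$ with nonnegative coefficients, so it is convex. Therefore only $\lambda=\bar g$ and $\lambda=\underline g$ matter, and the constraints reduce to

$$\nu((0,1])\le\alpha\bar g,\qquad\int_{(0,1]}\frac{\underline g\,t}{G(t)}\,d\nu(t)\le\alpha.\tag{6}$$

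### 5.1 Each bit can halve the FPR

Take $\rho=1$ and $\alpha\bar g<1$. Then $F(t_0)=1$, and for measures on $\{0,t_0\}$ the first constraint in (6) implies the second. Hence

$$\Pi_L(\alpha)=\lfloor L\alpha\bar g\rfloor/L,\qquad\Pi_\infty(\alpha)=\alpha\bar g.$$

Every sequence of deterministic robust rules has $\mathbb E[\mathrm{FPR}]\to1$. By (1), SBL has $\mathbb E[\mathrm{FPR}]\le1-\delta\alpha$, so it beats all of them. The gap $\Pi_\infty-\Pi_1$ tends to one as $\alpha\bar g\uparrow1$.

**Table 1:** Exact optimal limiting FPR for $\alpha=0.05$, $\epsilon=0.1$ and $t_0=1/181$, so that $\bar g=19$.

| Random bits | 0 | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| FPR (%) | 100 | 50 | 25 | 12.5 | 6.25 | 5 |

### 5.2 A seed does more than mix FDR levels

In Nie, Wu (2023), the optimal tradeoff is the convexification of the tradeoff for fixed thresholds. Here a seed can achieve more than convexification, because different thresholds have different worst-case laws.

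Take $\epsilon=\rho=1/2$ and $t_0=1/37$, so that $\bar g=10$ and $\underline g=3/4$. For $t\ge t_0$ we have $F(t)=(1+t)/2$ and $\underline g\,t/G(t)=3t/(1+3t)$. By (6), $\Pi_1(a)=0$ for $a<0.1$, and

$$\Pi_1(a)=\frac12+\frac{a}{6(1-a)}\qquad(0.1\le a\le0.75).$$

The ratio $\Pi_1(a)/a$ is largest at $a=0.1$, so the least concave majorant of $\Pi_1$ equals $14/27$ there. However, the measure with mass $26/27$ at $t_0$ and mass $1/27$ at $1$ satisfies (6) at level $0.1$. Thus $\Pi_\infty(0.1)\ge59/111>14/27$.

## 6 Conclusion

For a deterministic rule, FDR control under arbitrary dependence implies exponential FDP bounds under independent, locally dependent and conformal nulls. SBL escapes these bounds through its external seed, and (5) gives the exact asymptotic value of such a seed. The rule that attains (5) is tuned to $G$, and the model of Section 4 uses exact p-values. The cost of adapting to an unknown $G$ with a finite calibration set remains open.

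## A Proofs

### A.1 Proof of Theorem 3.2

We use induction on $m$, proving the claim for all $\mu$, $S$ and $C$ at once. The claim is trivial for $S=\emptyset$. The case $C=0$ follows by letting $C\downarrow0$. So assume $S\ne\emptyset$ and $C>0$.

*The case $m=1$.* The condition says that $\mu(p_i\le t)\le Ct$ for all $i\in S$. Taking $t=1$ shows that the total mass of $\mu$ is at most $C$. Complete $\mu/C$ to a probability measure by placing the missing mass at $(1,\dots,1)$. Under this measure every $p_i$, $i\in S$, is superuniform. Since $\phi_{S,0}\ge0$, robustness gives $\int\phi_{S,0}\,d\mu\le C\alpha$.

*The induction step.* Let $m\ge2$ and put $W=\prod_{j=1}^{m-1}\phi_{S,jb}$. Fix $i\in S$ and $t\in[0,1]$. Obtain $S'$ from $S$ by deleting $i$ and its neighbours. At most $b$ vertices are deleted, so $|\mathcal R\cap S|-jb\le|\mathcal R\cap S'|-(j-1)b$. Hence, pointwise,

$$W\le\prod_{j=0}^{m-2}\phi_{S',jb}.$$

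If $I\subseteq S'$ is pairwise non-adjacent, then so is $I\cup\{i\}$. The restriction of $\mu$ to $\{p_i\le t\}$ therefore satisfies condition $(m-1,b,Ct)$ on $S'$. By the induction hypothesis,

$$\int_{\{p_i\le t\}}W\,d\mu\le C\alpha^{m-1}t.$$

This holds for all $i\in S$ and all $t$, so the measure $W\,d\mu$ satisfies condition $(1,b,C\alpha^{m-1})$ on $S$. The case $m=1$ now gives $\int\phi_{S,0}W\,d\mu\le C\alpha^m$. ∎

### A.2 Proofs of Theorem 3.3 and Corollary 3.6

Inequality (3) is Theorem 3.2 with $S=\mathcal H_0$ and $C=1$.

For (4), put $z=(x-\alpha)r/b$ and $m=\lceil z\rceil$. On the event in (4), for $0\le j<m$,

$$\frac{V-jb}{R}\ge x-\frac{jb}{r}>\alpha.$$

By (3) and Markov's inequality, the event has probability at most $\exp\{-\sum_{j<m}\log((x-jb/r)/\alpha)\}$. As a function of $j$, the summand is nonnegative and decreasing on $[0,z]$. Thus the sum is at least

$$\int_0^z\log\frac{x-vb/r}{\alpha}\,dv=\frac rb\int_\alpha^x\log\frac y\alpha\,dy=\frac rb\,h_\alpha(x).$$

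For the corollary, let $a$ be the worst-case FDR of the rule. We may assume $a<1$. Under i.i.d. uniform nulls, (1) gives $\mathbb P(\mathrm{FDP}=1,R=n)\ge\delta\alpha$, so $a>0$. The rule is deterministic and $a$-robust, so (4) gives $\delta\alpha\le e^{-nh_a(1)}$. The claim follows from $h_a(1)=-\log a-1+a\ge(1-a)^2/2$. ∎

### A.3 Proof of Theorem 3.4

On an extended probability space, write the calibration scores and the normal testing scores as one nonincreasing function of i.i.d. uniform variables $U'_1,\dots,U'_k$ and $U_i$, $i\in\mathcal H_0$. Let $\hat H$ be the empirical distribution function of the $U'_j$. Whether or not the scores have ties,

$$p_i\ge\tilde p_i:=\frac{1+k\hat H(U_i)}{k+1}\ge\hat H(U_i)\qquad(i\in\mathcal H_0).$$

*Part 1.* Set $U'_{(k+1)}=1$. For $j\in[k+1]$, we have $\tilde p_i\le j/(k+1)$ exactly when $U_i<U'_{(j)}$. The moments of the beta law and the bound $j+l\le j(1+l)$ give

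$$\mathbb E\big[(U'_{(j)})^m\big]=\prod_{l=0}^{m-1}\frac{j+l}{k+1+l}\le m!\left(\frac j{k+1}\right)^m.$$

For distinct nulls $i_1,\dots,i_m$, Hölder's inequality then yields

$$\mathbb P\Big(\tilde p_{i_l}\le\frac{j_l}{k+1}\text{ for all }l\Big)=\mathbb E\prod_{l=1}^mU'_{(j_l)}\le m!\prod_{l=1}^m\frac{j_l}{k+1}.$$

The $\tilde p_i$ take values on this grid, so condition $(m,1,m!)$ holds on $\mathcal H_0$. Theorem 3.2 gives the moment bound.

Now take $m=\lfloor y\rfloor$. If $V\ge y(\alpha R+1)$, then $R\ge1$ and $(V-j)/R\ge y\alpha$ for all $j<m$. This event therefore has probability at most $m!/y^m$. Since $m!\le e\sqrt m\,(m/e)^m$,

$$\frac{m!}{y^m}\le e\sqrt y\,e^{-y}\cdot e^{y-m}(m/y)^m.$$

The factor $e^{y-m}(m/y)^m$ increases on $[m,m+1]$, so it is at most $e(m/(m+1))^m\le e/2$. Finally, $e^2/2<4$.

*Part 2.* Let $\zeta=\sup\{v\in(0,1]:\hat H(v)<v/\kappa\}$ and $c=(1-1/\kappa)^2k/2$. The process $\hat H(v)/v$ is a martingale as $v$ decreases. Applying Doob's inequality to $\exp\{-\theta\hat H(v)/v\}$ on $[z,1]$ bounds $\mathbb P(\zeta>z)$ by the Chernoff bound for $\{\mathrm{Bin}(k,z)\le kz/\kappa\}$. Hence $\mathbb P(\zeta>z)\le e^{-cz}$.

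Put $S'=\{i\in\mathcal H_0:U_i>\zeta\}$, $V'=|\mathcal R\cap S'|$ and $D=|\mathcal H_0\setminus S'|$. Then $V\le V'+D$.

Condition on $U'_1,\dots,U'_k$ and $S'$. The $U_i$, $i\in S'$, are then independent and uniform on $(\zeta,1)$, and they satisfy $p_i\ge U_i/\kappa$. So the conditional law satisfies condition $(m,1,\kappa^m)$ on $S'$. Theorem 3.2 and Markov's inequality give

$$\mathbb P(V'\ge\kappa^2\alpha R+m)\le\frac{(\kappa\alpha)^m}{(\kappa^2\alpha)^m}=\kappa^{-m}.$$

It remains to bound $\mathbb P(D\ge d)$, and we may assume $d\le n_0:=|\mathcal H_0|$. Let $U_{(d)}$ be the $d$-th smallest of the $U_i$. It is independent of $\zeta$. If $\Gamma$ is an independent gamma variable of shape $n_0+1$, then $\Gamma U_{(d)}$ is gamma of shape $d$. By Jensen's inequality,

$$\mathbb P(D\ge d)=\mathbb P(U_{(d)}\le\zeta)\le\mathbb Ee^{-cU_{(d)}}\le\mathbb Ee^{-c\Gamma U_{(d)}/(n_0+1)}=\Big(1+\frac c{n_0+1}\Big)^{-d}.$$

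A union bound and $n_0\le n$ complete the proof. ∎

### A.4 Proof of Proposition 3.5

For any null set $S$, the FDP of $\mathcal R^{(r)}$ is at most $r^{-1}\sum_{i\in S}\mathbf 1\{p_i\le\alpha r/n\}$, whose mean is at most $\alpha$. So the rule is robust.

In both parts, let the last $r$ examples be anomalies with the smallest possible p-value. Then $R=r$ and $V=r\wedge K$, where $K$ counts the null p-values that are at most $\alpha r/n$.

*Part 1.* Let $b$ divide $n-r$, and split the nulls into independent blocks of $b$ identical uniform p-values. Then $K/b\sim\mathrm{Bin}((n-r)/b,\alpha r/n)$, which converges in law to $Y$.

Next let $r\to\infty$. Since $bY/r\to\alpha$ in probability, the left side of (3) tends to $\alpha^m$ by bounded convergence. Stirling's formula gives

$$\mathbb P\big(Y=\lceil xr/b\rceil\big)=\exp\{-rh_\alpha(x)/b+O(\log r)\},$$

which matches (4).

*Part 2.* Take uniform normal scores, anomalous scores above $1$, and $k+1>1/\alpha$. For large $n$, the cutoff $\alpha r/n$ lies in $[1/(k+1),2/(k+1))$. In the notation of Appendix A.3, $K$ then counts the nulls with $U_i<U'_{(1)}$. As $n\to\infty$,

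$$K/r\Rightarrow(\alpha(k+1)-1)U'_{(1)}.$$

As $k\to\infty$, this converges in law to $\alpha Z$.

So the tail probability in Theorem 3.4(1) tends to $e^{-y}$ for $1\le y<1/\alpha$. The $m$-th moment tends to $\mathbb E(1\wedge\alpha Z)^m$, which is asymptotic to $m!\,\alpha^m$ as $\alpha\downarrow0$. Finally, $R$ has order $n/k$ here, and the bound $\mathrm{FDP}\le\alpha+o_P(1)$ fails. ∎

### A.5 Proof of the lower bound in Theorem 4.1

Take any sequence of $\alpha$-robust rules of seed size $L$, and realize the models for all $n$ on one i.i.d. sequence. Since $g\ge1-\epsilon$, the function $G$ is a homeomorphism of $[0,1]$. Put $T=G^{-1}(R/n)$, and let $\nu_n\in\mathcal M_L$ be the conditional law of $T$ given $p$.

*Step 1: artificial nulls.* Fix $\lambda>0$. Put $w=\min\{1,\lambda/g\}$, $\kappa=\lambda/A_\lambda(1)$ and $m=\lceil\sqrt n\rceil$. Given $p$, place each $i$ in a set $S$ with probability $w(p_i)$, independently across $i$ and independently of the seed.

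Given $S$, the $p_i$ with $i\in S$ are i.i.d. with density $(g\wedge\lambda)/A_\lambda(1)\le\kappa$. Thus condition $(m,1,\kappa^m)$ holds on $S$. Since $\phi_{S,m}\le\phi_{S,j}$ for $j<m$, Theorem 3.2 gives $\mathbb E[\phi_{S,m}(p)^m]\le(\kappa\alpha)^m$.

By convexity of the positive part,

$$\psi_n(p):=\mathbb E_\Lambda\left[\frac{\big(\sum_{i\in\mathcal R}w(p_i)-m\big)_+}{R\vee1}\right]\le\mathbb E[\phi_{S,m}(p)\mid p].$$

Jensen's inequality gives $\mathbb E\psi_n^m\le(\kappa\alpha)^m$. Hence $\mathbb P(\psi_n>(1+\xi)\kappa\alpha)\le(1+\xi)^{-\sqrt n}$ for every $\xi>0$. By the Borel–Cantelli lemma, almost surely and for all rational $\lambda>0$,

$$\limsup_n\psi_n\le\kappa\alpha.\tag{7}$$

*Step 2: comparison with thresholds.* Let $\ell=\epsilon f/g$ be the posterior probability of an anomaly. Both $w$ and $\ell$ take values in $[0,1]$. The function $w$ is nondecreasing and $\ell$ is nonincreasing. For $v\in\{1,w,\ell\}$, the Glivenko–Cantelli argument gives, almost surely,

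$$\sup_t\left|\frac1n\sum_{i=1}^nv(p_i)\mathbf 1\{p_i\le t\}-\int_0^tvg\right|\to0.$$

Among sets of size $R$, the $R$ smallest p-values minimize the sum of $w$ and maximize the sum of $\ell$. By the case $v=1$, this set differs from $\{i:p_i\le T\}$ in $o(n)$ elements. Therefore, almost surely and uniformly over the seed,

$$\frac1n\sum_{i\in\mathcal R}w(p_i)\ge A_\lambda(T)-o(1),\qquad\frac1n\sum_{i\in\mathcal R}\ell(p_i)\le\epsilon F(T)+o(1).\tag{8}$$

*Step 3: passage to the limit.* Fix a realization on which (7) and (8) hold for all rational $\lambda$. The set $\mathcal M_L$ is weakly compact. Let $\nu\in\mathcal M_L$ be any subsequential limit of $\nu_n$. For $\tau\in(0,1)$, (8) and $m=o(n)$ give

$$\psi_n\ge\int_{(\tau,1]}\frac{A_\lambda}{G}\,d\nu_n-o(1).$$

The function $\mathbf 1_{(\tau,1]}A_\lambda/G$ is bounded and lower semicontinuous. So (7) implies $\int_{(\tau,1]}(A_\lambda/G)\,d\nu\le\kappa\alpha$. Letting $\tau\downarrow0$ gives $\int Q_\lambda\,d\nu\le\alpha$ for rational $\lambda$. This extends to all $\lambda>0$, because $Q_\lambda$ lies in $[0,1]$ and is continuous in $\lambda$.

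Thus $\nu$ is feasible in (5). Since $F$ is continuous, $\limsup_n\int F\,d\nu_n\le\Pi_L(\alpha)$ almost surely. The second part of (8) and the reverse Fatou lemma give

$$\limsup_n\frac{\mathbb E|\mathcal R\cap\mathcal H_1|}{\epsilon n}=\limsup_n\frac{\mathbb E\sum_{i\in\mathcal R}\ell(p_i)}{\epsilon n}\le\Pi_L(\alpha).$$

Finally, the FPR differs from $|\mathcal H_1\setminus\mathcal R|/(\epsilon n)$ by at most $|1-|\mathcal H_1|/(\epsilon n)|$, which tends to zero in mean. Hence, uniformly over rules,

$$\mathbb E[\mathrm{FPR}]=1-\frac{\mathbb E|\mathcal R\cap\mathcal H_1|}{\epsilon n}+o(1).\tag{9}$$

The lower bound follows. ∎

### A.6 Proof of the upper bound in Theorem 4.1

Let $\nu\in\mathcal M_L$ be feasible in (5) at a level $\alpha'<\alpha$. Fix $\tau\in(0,1)$ and move the mass of $(0,\tau)$ to $0$. The measure stays in $\mathcal M_L$ and stays feasible, and $\int F\,d\nu$ falls by at most $F(\tau)$. Run Algorithm 1 with this measure. Put $\eta=n^{-1/3}$ and $B=\{\sup_t|\hat G(t)-G(t)|\le\eta\}$, and assume $\eta<G(\tau)$.

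*Robustness.* Take any $S$ and any law under which the $p_i$, $i\in S$, are superuniform. Put $\pi=|S|/n$. We may assume $\pi>0$ and $\mathbb P(B)>0$, since otherwise the FDR is zero. Define

$$\lambda=\frac{\pi}{\mathbb P(B)},\qquad N(t)=\frac1n\sum_{i\in S}\mathbb P(p_i\le t\mid B).$$

Superuniformity gives $N(s)\le\lambda s$. The definition of $B$ gives $N(t)-N(s)\le G(t)-G(s)+2\eta$ for $s\le t$. Choose $s=t\wedge\sup\{v:g(v)>\lambda\}$, with $\sup\emptyset=0$. Since $g$ is nonincreasing,

$$N(t)\le\lambda s+G(t)-G(s)+2\eta=A_\lambda(t)+2\eta.$$

In particular, $\pi=N(1)\le A_\lambda(1)+2\eta$. Using also $N(t)\le\lambda$ and $A_\lambda(1)\le\lambda$, we get

$$\mathbb P(B)N(t)=\frac{\pi N(t)}{\lambda}\le\frac{A_\lambda(1)N(t)}{\lambda}+2\eta\le G(t)Q_\lambda(t)+4\eta.$$

On $B$, a threshold $t\ge\tau$ produces at least $n(G(t)-\eta)$ rejections. Therefore

$$\mathrm{FDR}\le\int_{[\tau,1]}\frac{\mathbb P(B)N(t)}{G(t)-\eta}\,d\nu(t)\le\frac{\alpha'+4\eta/G(\tau)}{1-\eta/G(\tau)}.$$

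The right side does not depend on $S$ or on the law, and it is at most $\alpha$ for large $n$. So the rule is $\alpha$-robust for all large $n$.

*Power.* In the two-group model, $\mathbb P(B)\to1$ by the Dvoretzky–Kiefer–Wolfowitz inequality. By (9), $\mathbb E[\mathrm{FPR}]\to1-\int F\,d\nu$. Now let $\tau\downarrow0$, optimize over $\nu$, and let $\alpha'\uparrow\alpha$. This proves the upper bound.

The function $\Pi_L$ is nondecreasing, so it has at most countably many jumps. The set $\mathcal M_\infty$ is convex and the constraints in (5) are linear. Hence $\Pi_\infty$ is concave, and so it is continuous on $(0,1)$. ∎
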